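\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\Var}{\mathrm{Var}}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title[Mixing time of generic non-reversible chains]{The sharp eigenvalue bound on the mixing time of generic non-reversible Markov chains}
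\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A reversible Markov chain with eigenvalue gap $\gamma_*$ mixes in $O(\log(1/\pi_{min})/\gamma_*)$ steps. For a non-reversible chain on $n$ states, this bound can fail by a factor of order $n/\log n$. We show that for generic holding probabilities the worst-case loss is exactly of order $\log\log n$. Precisely, take any irreducible chain and add independent random holding probabilities, which may be polynomially small in $\pi_{min}$. With high probability the resulting chain has total variation mixing time $O(\log(1/\pi_{min})\log\log n/\gamma_*)$, and its pseudo-spectral gap is within a factor $O(\log(1/\pi_{min}))$ of its eigenvalue gap $\gamma_*$. The proof controls round trips between pairs of states, and then uses the two Metropolis-Hastings reversiblizations of the resolvent and an entropy argument. A family of chains built from an elliptic curve attains both bounds, whatever the common law of the holding probabilities.
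\smallskip

\noindent\textbf{AMS 2020 subject classifications}: Primary 60J10; Secondary 15B51, 37A25

\noindent\textbf{Keywords}: non-reversible Markov chain; spectral gap; mixing time; Metropolis-Hastings reversiblization; pseudo-spectral gap; smoothed analysis
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $P$ be an irreducible Markov kernel on $n$ states with stationary distribution $\pi$, and let $\gamma_*=1-\max\{|\lambda|:\lambda\neq1\}$ be the gap in its eigenvalues. If $P$ is reversible, its total variation mixing time satisfies
\begin{equation}\label{eq:classical}
\frac{c}{\gamma_*}\leq t_{mix}\leq \frac{C\log(1/\pi_{min})}{\gamma_*},
\end{equation}
see \citet[Chapter 12]{LPW09}. The lower bound holds for every chain. The upper bound does not: \citet[Example 2.4]{J13} gives a chain with uniform $\pi$ and $\gamma_*=1$ whose mixing time is of order $n$. We recall three lines of work related to this difficulty.

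The first replaces $P$ by a self-adjoint operator. \citet{Fill91} uses $PP^*$ and $(P+P^*)/2$, and \citet{Paulin15} defines a pseudo-spectral gap from the operators $P^{*t}P^t$. \citet{Cha23} uses the singular values of $I-P$, and \citet{Her23} those of the resolvent. Our starting point is the work of \citet{Choi17}, who studies the Metropolis-Hastings (MH) kernel $M_1(P)$ together with a second kernel $M_2(P)$. Off the diagonal, these are the minimum and the maximum of $P$ and its time-reversal. He bounds the mixing time in terms of the spectra of $M_i(P^t)$, $t\geq1$. His bound includes a burn-in period, the time until these kernels acquire a gap, and he obtains only a partial, qualitative converse.

The second keeps the eigenvalues of $P$ and pays a factor of $n$. \citet{J13} proves $t_{mix}=O(n\gamma_*^{-1}\log(2/\gamma_*))$. \citet{MS19} prove a Cheeger inequality for doubly stochastic matrices with a loss of order $n$, and show that a polynomial loss is unavoidable. Such bounds cannot certify rapid mixing on an exponentially large state space.

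The third, from numerical linear algebra, perturbs the matrix at random. Noise in all entries \citep{BGKS23}, or in a random sparse set of entries \citep{SSZ24}, makes the eigenvectors of any matrix well conditioned. These perturbations preserve neither stochasticity nor the graph of allowed moves.

In this paper we perturb only the holding probabilities. The chain then visits the same sequence of states as before, and only its clock is changed. We determine what becomes of \eqref{eq:classical} in this setting. The contributions are as follows.
\begin{enumerate}
\item We introduce a \emph{round-trip time} $t_{rt}$. For every chain, the $L^2$ relaxation time is $O(t_{rt})$ and the mixing time is $O(t_{rt}\log\log n)$ (Theorem \ref{thm:rt}).
\item For every irreducible $P$, after adding random holding probabilities of size at least a fixed power of $\pi_{min}$, we have with high probability
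\begin{equation}\label{eq:intro}
\frac{c}{\gamma_*}\leq t_{mix}\leq \frac{C\log(1/\pi_{min})\,\log\log (8n)}{\gamma_*}
\end{equation}
(Theorem \ref{thm:main}). The same bounds hold for the time after which both MH kernels of the powers of the chain are uniform contractions, which controls the burn-in period of \citet{Choi17}. The pseudo-spectral gap agrees with $\gamma_*$ up to one logarithm. For lazy $P$ and small noise, the perturbed eigenvalues determine the mixing time of $P$ itself to the accuracy \eqref{eq:intro}.
\item The upper bound in \eqref{eq:intro} is attained up to a constant, including the factor $\log\log n$, and this is so for every i.i.d.\ law of the holding probabilities on $[0,1/2]$ (Theorem \ref{thm:sharp}).
\end{enumerate}

The factor $\log\log n$ arises because the chain has to be mixed at a deterministic time. Its state may store up to $\log n$ units of information about the elapsed time. We show that a fixed fraction of this information is lost every $O(t_{rt})$ steps, and the example shows that order $\log\log n$ such rounds can be needed.

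Section \ref{sec:prelim} fixes notation and recalls the MH kernels. Section \ref{sec:rt} treats the round-trip time. The upper bounds are stated and proved in Section \ref{sec:main}, and their sharpness in Section \ref{sec:sharp}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $P$ is an irreducible Markov kernel on a set $\X$ of size $n\geq2$, with stationary distribution $\pi$ and time-reversal $P^*$, and $(X_t)$ is the associated chain. We write $\pi_{min}=\min_x\pi(x)$ and $p_t(x,y)=P^t(x,y)/\pi(y)$. The space $L^2(\pi)$ is complex, $L^2_0(\pi)$ is its mean-zero subspace, and $\|\cdot\|_0$ is the operator norm on $L^2_0(\pi)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}[Gaps, mixing time, relaxation time]
Let $d(t)=\max_x\|P^t(x,\cdot)-\pi\|_{TV}$, and define
\begin{align*}
\gamma_*&:=1-\max\{|\lambda|:\lambda\neq1\text{ an eigenvalue of }P\},& t_{mix}&:=\min\{t:d(t)\leq1/4\},\\
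\gamma^{ps}&:=\max_{t\geq1}\,(1-\|P^t\|_0^2)/t,& t_{rel}&:=\min\{t:\|P^t\|_0\leq1/2\}.
\end{align*}
\end{definition}

Here $\gamma^{ps}$ is the pseudo-spectral gap of \citet{Paulin15}. Without reversibility, $\gamma_*$ can be much larger than the $L^2$-spectral gap $1-\|P\|_0$. We use the standard bound $d(jt_{mix})\leq2^{-j}$. Both $2d(t)$ and $\|P^t\|_0$ are at least $(1-\gamma_*)^t\geq1-t\gamma_*$, so
\begin{equation}\label{eq:lower}
t_{mix},\,t_{rel}\geq\frac1{2\gamma_*},\qquad \frac{3}{4t_{rel}}\leq\gamma^{ps}\leq2\gamma_*.
\end{equation}
If $Pf=\lambda f$ with $\lambda\neq1$ and $\tau$ is an integrable stopping time, then optional stopping and $\pi(f)=0$ give
\begin{equation}\label{eq:dynkin}
|\E_xf(X_\tau)-f(x)|\leq|1-\lambda|\,\|f\|_\infty\,\E_x\tau,\qquad \|f\|_\infty\leq\max_{x,y}|f(x)-f(y)|.
\end{equation}
Let $\tau_y$ be the hitting time of $y$, and $t_{hit}=\max_{x,y}\E_x\tau_y$. The first part of the next lemma is a numerical range form of a bound of \citet{DD46}.

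\begin{lemma}\label{lem:range}
Suppose that $P(x,x)\geq h>0$ for all $x$.
\begin{enumerate}[label={\upshape(\roman*)}]
\item If $w=\langle Pf,f\rangle_\pi$ with $\|f\|_\pi=1$, in particular if $w$ is an eigenvalue, then $1-|w|\geq(2h/n)|1-w|$.
\item $2h/(n\,t_{hit})\leq\gamma_*\leq n/(\pi_{min}t_{hit})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The circulation $\pi(x)P(x,y)$ is a nonnegative combination of directed cycles of lengths $j\leq n$. By Fourier analysis on each cycle, $v=1-w$ is a nonnegative combination of numbers $1-\zeta$ with $\zeta^j=1$ for some $j\leq n$. These numbers lie in the convex cone $\{\Re v\geq(2/n)|v|\}$, hence so does $v$. Also $|w-h|\leq1-h$, that is, $|v|^2\leq2(1-h)\Re v$. Therefore
\[2(1-|w|)\geq1-|w|^2=2\Re v-|v|^2\geq2h\,\Re v\geq(4h/n)|v|.\]

(ii) By \eqref{eq:dynkin}, $|1-\lambda|\geq1/t_{hit}$ for every eigenvalue $\lambda\neq1$, and (i) gives the lower bound. For every $x$, the sum $\sum_y\pi(y)\E_x\tau_y$ is the trace of the fundamental matrix \citep[Chapter 2]{AF14}. Thus $\pi_{min}t_{hit}\leq\sum_{\lambda\neq1}(1-\lambda)^{-1}\leq n/\gamma_*$.
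\end{proof}

\subsection{The two Metropolis-Hastings kernels}

Following \citet{Choi17}, put $r(x)=\|P(x,\cdot)-P^*(x,\cdot)\|_{TV}$ and
\begin{align*}
M_1(P)(x,y)&=\min\{P(x,y),P^*(x,y)\}+r(x)1_{x=y},\\
M_2(P)(x,y)&=\max\{P(x,y),P^*(x,y)\}-r(x)1_{x=y}.
\end{align*}
Both kernels are self-adjoint and have unit row sums, and $M_1+M_2=P+P^*$. The first is the Metropolis chain with proposal $P$, and $r(x)$ is its rejection probability.

\begin{definition}[MH time]
We let $t_{MH}$ be the least $t\geq1$ such that $\|M_i(P^s)\|_0\leq1/4$ for $i=1,2$ and all $s\geq t$.
\end{definition}

The burn-in period $t^*$ of \citet[Corollary 5.1]{Choi17} is smaller than $t_{MH}$.

\begin{lemma}\label{lem:tMH}
We have $1/(4\gamma_*)\leq t_{MH}\leq5\max\{t_{mix}(P),t_{mix}(P^*)\}$.
\end{lemma}

\begin{proof}
Let $d^*(s)$ be the analogue of $d(s)$ for $P^*$. From the definitions, $\sum_y|M_i(P^s)(x,y)-\pi(y)|\leq3d(s)+3d^*(s)$. By self-adjointness this bounds $\|M_i(P^s)\|_0$, and the upper bound follows.

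Let $\lambda\neq1$ be an eigenvalue and $t=t_{MH}$. Testing $M_1(P^s)+M_2(P^s)=P^s+P^{*s}$ on an eigenvector gives $|\Re\lambda^s|\leq1/4$ for $s\geq t$. Hence $|\lambda|^{2t}=2(\Re\lambda^t)^2-\Re\lambda^{2t}\leq1/2$, which gives the lower bound.
\end{proof}

\section{Round trips and Metropolis-Hastings reversiblizations}\label{sec:rt}

\begin{definition}[Round-trip time]
For $x,y\in\X$ and $t\geq0$, let
\[U_{xy}(t):=\sum_{s=0}^tp_s(x,y)\,p_{t-s}(y,x).\]
The round-trip time $t_{rt}$ is the least integer $T\geq1$ such that $U_{xy}(t)\geq t+1-T$ for all $x,y,t$, and is infinite if there is none.
\end{definition}

If every density $p_s$ were equal to $1$, we would have $U_{xy}(t)=t+1$. Note that $P$ and $P^*$ have the same round-trip time.

\begin{theorem}\label{thm:rt}
Every irreducible chain satisfies
\[t_{rel}\leq C\,t_{rt},\qquad t_{mix}\leq C\,t_{rt}\log\log(8n).\]
\end{theorem}

In the rest of this section $T=t_{rt}<\infty$.

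\subsection{The MH kernels of the resolvent}

For $\rho\in(0,1)$, let $K=(1-\rho)\sum_{t\geq0}\rho^tP^t$ and $k(x,y)=K(x,y)/\pi(y)$. Since $U_{xy}(t)\geq(t+1-T)_+$,
\begin{equation}\label{eq:kk}
k(x,y)k(y,x)=(1-\rho)^2\sum_{t\geq0}\rho^tU_{xy}(t)\geq\rho^T.
\end{equation}
Unless otherwise stated we take $\rho=1-1/(64T)$, so that $\rho^T\geq63/64$. Part (i) below says that $M_1(K)$ rejects with probability at most $1/8$ from every state.

\begin{lemma}\label{lem:K}
For every $x\in\X$,
\begin{enumerate}[label={\upshape(\roman*)}]
\item $\sum_y\pi(y)\max\{k(x,y),k(y,x)\}\leq9/8$,
\item $\sum_y\pi(y)\big(k(x,y)k(y,x)-\rho^T\big)^{1/2}\leq1/8$,
\item $\sum_y\pi(y)|k(x,y)-1|\leq1/7$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $f=k(x,\cdot)$ and $g=k(\cdot,x)$ have $\pi$-mean one. Put $s_0=\rho^{T/2}$ and $s=\pi(\sqrt{fg})\in[s_0,1]$. By Cauchy-Schwarz,
\[\pi(|f-g|)\leq\|\sqrt f-\sqrt g\|_\pi\|\sqrt f+\sqrt g\|_\pi=2\sqrt{1-s^2}\leq1/4,\]
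which gives (i). Writing $fg-s_0^2=(\sqrt{fg}-s_0)(\sqrt{fg}+s_0)$, the same inequality bounds the sum in (ii) by $(s^2-s_0^2)^{1/2}\leq1/8$. Finally, $1/f\leq\rho^{-T}g$, so
\[\pi(|f-1|)^2\leq\pi\big((f-1)^2/f\big)=\pi(1/f)-1\leq1/63.\qedhere\]
\end{proof}

\subsection{Proof of the relaxation time bound}

We first show that
\begin{equation}\label{eq:resolvent}
\|f\|_\pi\leq256\,T\,\|(I-\zeta P)f\|_\pi,\qquad f\in L^2_0(\pi),\ |\zeta|=1.
\end{equation}
Let $K_\zeta=(1-\rho)(I-\rho\zeta P)^{-1}$, with density $k_\zeta$. Then $|k_\zeta|\leq k$, and the identity $I-K_\zeta=\rho(I-\rho\zeta P)^{-1}(I-\zeta P)$ gives
\begin{equation}\label{eq:compare}
\|(I-K_\zeta)f\|_\pi\leq(1-\rho)^{-1}\|(I-\zeta P)f\|_\pi.
\end{equation}

Suppose that $|1-\rho\zeta|\geq8(1-\rho)$. Write $U_{xy}(t)$ as $(t+1-T)_+$ plus a nonnegative remainder, and sum against $(1-\rho)^2(\rho\zeta)^t$. This gives
\[|k_\zeta(x,y)k_\zeta(y,x)|\leq\tfrac1{64}+\big(k(x,y)k(y,x)-\rho^T\big).\]
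As in the identity $P+P^*=M_1+M_2$, split $|k_\zeta(x,y)|+|k_\zeta(y,x)|$ into a minimum and a maximum. The minimum is at most the geometric mean, so its $\pi$-average over $y$ is at most $1/4$ by Lemma \ref{lem:K}(ii). The average of the maximum is at most $9/8$ by Lemma \ref{lem:K}(i). Hence
\[|\langle K_\zeta f,f\rangle_\pi|\leq\sum_{x,y}\pi(x)\pi(y)|k_\zeta(x,y)|\frac{|f(x)|^2+|f(y)|^2}2\leq\frac{11}{16}\|f\|_\pi^2,\]
and \eqref{eq:resolvent} follows from \eqref{eq:compare}.

Otherwise $|1-\zeta|\leq9/(64T)$. Let $K'$ be the kernel $K$ with parameter $1-1/(2T)$ in place of $\rho$. By \eqref{eq:kk}, the density of $(K'+K'^*)/2$ is at least $2^{-1/2}$, so $\Re\langle(I-K')f,f\rangle_\pi\geq2^{-1/2}\|f\|_\pi^2$. Applying \eqref{eq:compare} to $K'$ gives $\|(I-P)f\|_\pi\geq\|f\|_\pi/(3T)$, and so $\|(I-\zeta P)f\|_\pi\geq\|f\|_\pi/(6T)$. This proves \eqref{eq:resolvent}.

We finish with the Parseval argument of the Gearhart-Pr\"uss theorem \citep{Pruss84}. By \eqref{eq:resolvent}, the spectral radius of $P$ on $L^2_0(\pi)$ is less than one. On this space
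\[(I-\zeta P)^{-1}=\big[I+(1-\rho)\zeta P(I-\zeta P)^{-1}\big](I-\rho\zeta P)^{-1},\]
and the bracket has norm at most $5$. Integrating over $|\zeta|=1$, we get
\[\sum_{t\geq0}\|P^tf\|_\pi^2\leq25\sum_{t\geq0}\rho^{2t}\|P^tf\|_\pi^2\leq1600\,T\|f\|_\pi^2.\]
The terms on the left are non-increasing, so $t_{rel}\leq6400\,T$.\qed

\subsection{Proof of the mixing time bound}

Start the chain at $x_0$. Let $G_1,G_2,\ldots$ be independent of each other and of the chain, with $\PP(G_i=t)=(1-\rho)\rho^t$ for $t\geq0$. Put $S_j=G_1+\cdots+G_j$ and $Y_j=X_{S_j}$. Then $(Y_j)$ is a Markov chain with kernel $K$. Given $Y_0,\ldots,Y_j$, the time $S_j$ has law
\[\sigma_j=\nu_{Y_0Y_1}*\cdots*\nu_{Y_{j-1}Y_j},\qquad\nu_{xy}(t):=\frac{(1-\rho)\rho^tp_t(x,y)}{k(x,y)}.\]
Let $H$ denote Shannon entropy. All laws below have finite mean, hence finite entropy. Put $h_0=\log(64T)$, so that $H(G_1)\geq h_0$, and let $D_j=h_0-\E H(\sigma_j)$.

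\begin{lemma}\label{lem:entropy}
We have $D_1\leq\log n$ and $D_{j+2}\leq(1-1/640)D_j$ for $j\geq1$.
\end{lemma}

\begin{proof}
First, $D_1\leq H(G_1)-H(G_1\mid Y_1)\leq H(Y_1)\leq\log n$.

Now condition on $Y_0,\ldots,Y_j$, and write $v=Y_j$ and $\sigma=\sigma_j$. Convolution does not decrease entropy, so $g(x,y):=H(\sigma*\nu_{xy})-H(\sigma)\geq0$. For independent integer-valued $A,A',A''$, data processing gives $I(A'';A+A'+A'')\leq I(A'';A+A'')$. This is the submodularity inequality of \citet{KV83}, and it yields
\begin{equation}\label{eq:submod}
g(x,y)+g(y,x)\geq H(\sigma*\nu_{xy}*\nu_{yx})-H(\sigma).
\end{equation}
Let $\mathcal G$ be the set of pairs $(x,y)$ for which $k(v,x)$, $k(v,y)$, $k(x,y)$ and $k(y,x)$ all lie in $[1/4,7/4]$. This set is symmetric, and Lemma \ref{lem:K}(iii) gives $(\pi\otimes\pi)(\mathcal G)\geq1-16/21\geq1/5$. Let $\beta$ be the law of $T+G_1+G_2$. For $(x,y)\in\mathcal G$,
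\[\nu_{xy}*\nu_{yx}(t)=\frac{(1-\rho)^2\rho^tU_{xy}(t)}{k(x,y)k(y,x)}\geq\frac{\rho^T\beta(t)}{k(x,y)k(y,x)}\geq\frac{\beta(t)}4.\]
By concavity, $H(\sigma*\nu_{xy}*\nu_{yx})\geq\frac14h_0+\frac34H(\sigma)$. So \eqref{eq:submod} gives $g(x,y)+g(y,x)\geq\frac14(h_0-H(\sigma))_+$ on $\mathcal G$.

The conditional law of $(Y_{j+1},Y_{j+2})$ has density $k(v,x)k(x,y)$ with respect to $\pi\otimes\pi$, which is at least $1/16$ on $\mathcal G$. Also $H(\sigma_{j+2})-H(\sigma)\geq g(Y_{j+1},Y_{j+2})$. The conditional expectation of this increment is therefore at least $\frac1{16}\cdot\frac15\cdot\frac18(h_0-H(\sigma))_+$. Taking expectations proves the lemma.
\end{proof}

By Lemma \ref{lem:entropy}, there is $j$ with $2\leq j\leq C\log\log(8n)$ and $D_j\leq1$. The geometric law maximizes entropy for a given mean, so $H(S_j)\leq1+\log(1+\E S_j)\leq1+\log j+h_0$. Since $H(S_j\mid Y_j)\geq h_0-D_j$, we obtain
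\[I(S_j;Y_j)\leq2+\log j.\]
Let $Z=P^{S_j}(x_0,Y_j)/K^j(x_0,Y_j)$. Then $\E\log Z=I(S_j;Y_j)$ and $\E(1/Z)\leq1$, so $\E\log^+Z\leq3+\log j$. With $\log b=32(3+\log j)$, this gives $\PP(Z>b)\leq1/32$. By Lemma \ref{lem:K}(iii),
\[\PP\big(K^j(x_0,Y_j)>2\pi(Y_j)\big)\leq2\|K^j(x_0,\cdot)-\pi\|_{TV}\leq7^{-j}\leq1/32.\]
Thus $\PP(p_{S_j}(x_0,X_{S_j})>2b)\leq1/16$. The time $S_j$ is independent of the chain and is at most $128jT$ with probability at least $1/2$. Hence some deterministic $t\leq128jT$ satisfies
\[\PP\big(p_t(x_0,X_t)>2b\big)\leq1/8.\]
So $P^t(x_0,\cdot)$ is within total variation $1/8$ of a law $\varphi\leq4b\pi$. By Cauchy-Schwarz, $\|\varphi P^{it_{rel}}-\pi\|_{TV}\leq2^{-i}\sqrt b$, which is at most $1/8$ for some $i\leq Cj$. The distance from stationarity is non-increasing and $t_{rel}\leq6400\,T$, so $t_{mix}\leq CjT$. This completes the proof of Theorem \ref{thm:rt}.\qed

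\section{Mixing time, pseudo-spectral gap and eigenvalue gap}\label{sec:main}

For $\xi\in[0,1/2]^\X$, define
\[P_\xi(x,y):=\xi_x1_{x=y}+(1-\xi_x)P(x,y).\]
This chain follows a trajectory of $P$, and spends a geometric time of mean $a_x=1/(1-\xi_x)\in[1,2]$ on each visit to $x$. Its stationary distribution $\mu$ is proportional to $a_x\pi(x)$, so $\pi/2\leq\mu\leq2\pi$.

\begin{assumption}\label{ass}
The variables $\xi_x\in[0,1/2]$ are independent, and each has a density bounded by $1/\epsilon$. For instance, they may be uniform on $[0,\epsilon]$.
\end{assumption}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $P$ be any irreducible kernel on $n$ states, let $\xi$ satisfy Assumption \ref{ass}, and let $\delta\in(0,1)$. Put $Q=P_\xi$ and $\ell=\log(1/(\epsilon\delta\pi_{min}))$. With probability at least $1-\delta$,
\begin{gather*}
\frac1{2\gamma_*(Q)}\leq t_{mix}(Q),\ t_{mix}(Q^*)\leq\frac{C\ell\log\log(8n)}{\gamma_*(Q)},\\
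\frac1{2\gamma_*(Q)}\leq t_{rel}(Q)\leq\frac{C\ell}{\gamma_*(Q)}.
\end{gather*}
\end{theorem}

The eigenvalue gap therefore controls the reversiblizations of \citet{Choi17} and \citet{Paulin15}, and gives a variance bound of the kind proved in those papers.

\begin{corollary}\label{cor:MH}
On the event of Theorem \ref{thm:main}, with $\gamma_*=\gamma_*(Q)$,
\[\frac1{4\gamma_*}\leq t_{MH}(Q)\leq\frac{C\ell\log\log(8n)}{\gamma_*},\qquad\frac{c\gamma_*}{\ell}\leq\gamma^{ps}(Q)\leq2\gamma_*.\]
Moreover, for the stationary $Q$-chain and any real functions $f_1,\ldots,f_t$,
\[\Var\Big(\sum_{i=1}^tf_i(X_i)\Big)\leq\frac{C\ell}{\gamma_*}\sum_{i=1}^t\Var_\mu(f_i).\]
\end{corollary}

The next result concerns the mixing time of the unperturbed chain.

\begin{corollary}\label{cor:lazy}
There is an absolute constant $c_0>0$ with the following property. Suppose that $P(x,x)\geq1/2$ for all $x$, and let the $\xi_x$ be independent and uniform on $[0,c_0\pi_{min}^4]$. With probability at least $1-\pi_{min}$,
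\[\frac{c}{\gamma_*(P_\xi)}\leq t_{mix}(P)\leq\frac{C\log(1/\pi_{min})\log\log(8n)}{\gamma_*(P_\xi)}.\]
\end{corollary}

\subsection{Proofs of Theorem \ref{thm:main} and Corollaries \ref{cor:MH} and \ref{cor:lazy}}

Let $A=\mathrm{diag}(a_x)$ and $B=(I-P)/(z-1)$. Since $I-Q=A^{-1}(I-P)$,
\begin{equation}\label{eq:R}
R(z):=(z-1)(z-Q)^{-1}=(A+B)^{-1}A.
\end{equation}
The randomness lies on the diagonal, so the fractional moment method of \citet{AM93} applies. Although $B$ is not self-adjoint, it still bounds the product of an entry and its transpose.

\begin{lemma}\label{lem:AM}
For every $z\neq1$ and $x,y\in\X$, we have $\E|R_{xy}(z)R_{yx}(z)|^{1/4}\leq9/\sqrt\epsilon$.
\end{lemma}

\begin{proof}
Each $a_x$ has density at most $1/\epsilon$, so $\E|a_x+w|^{-1/2}\leq3/\sqrt\epsilon$ for all $w\in\CC$. Almost surely, all principal submatrices of $A+B$ are invertible. Let $G=(A+B)^{-1}$, and let $G'$ be the inverse of the submatrix obtained by deleting row and column $x$. By Cramer's rule, $G_{xx}=1/(a_x+w)$ with $w$ independent of $a_x$. Hence $\E|G_{xx}|^{1/2}\leq3/\sqrt\epsilon$, and the same holds for $G_{yy}$ and $G'_{yy}$. For $x\neq y$, the Schur complement formula gives
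\[G_{xy}G_{yx}=G_{xx}(G_{yy}-G'_{yy}).\]
By Cauchy-Schwarz, $\E|G_{xy}G_{yx}|^{1/4}\leq6/\sqrt\epsilon$, and this is also true for $x=y$. Finally, $|R_{xy}R_{yx}|\leq4|G_{xy}G_{yx}|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\gamma=\gamma_*(Q)$. By \eqref{eq:lower} and Theorem \ref{thm:rt}, it is enough to show that $t_{rt}(Q)\leq C\ell/\gamma$ with probability at least $1-\delta$. Note that $\ell\geq1$ and $n\leq e^\ell$. Let $g=1/t_{hit}(P)$, which is deterministic, and put
\[\Psi(z)=\sum_{x,y}|R_{xy}(z)R_{yx}(z)|^{1/4},\qquad J=\int_\CC\Psi(z)\min\Big\{\frac{|z-1|}g,\frac g{|z-1|}\Big\}^{1/8}\frac{d^2z}{|z-1|^2}.\]
By Lemma \ref{lem:AM}, $\E J\leq Cn^2/\sqrt\epsilon$. With probability at least $1-\delta$ we therefore have both
\[J\leq e^{C\ell}\qquad\text{and}\qquad\min_x\xi_x\geq h:=\epsilon\delta/(2n).\]
We work on this event. Since $t_{hit}(P)\leq t_{hit}(Q)\leq2t_{hit}(P)$, Lemma \ref{lem:range}(ii) gives $e^{-C\ell}\leq\gamma/g\leq e^{C\ell}$.

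Let $|z|=1-\gamma/2$. For each eigenvalue $\lambda\neq1$ of $Q$, Lemma \ref{lem:range}(i) gives
\[|z-\lambda|\geq(1-|\lambda|)/2\geq(h/n)|1-\lambda|,\]
so $|z-1|\leq(1+n/h)|z-\lambda|$. The closed disc with centre $z$ and radius $(h/2n)|z-1|$ thus contains no eigenvalue, and $\Psi$ is subharmonic on it. Since $|z-1|\geq\gamma/2$, the sub-mean value inequality and the bound on $J$ give $\Psi(z)\leq e^{C\ell}(|z-1|/\gamma)^{1/8}$. Fix $x,y$ and put $F(z)=R_{xy}(z)R_{yx}(z)/(\mu(x)\mu(y))$. We have shown that
\begin{equation}\label{eq:F}
|F(z)|\leq e^{C\ell}(|z-1|/\gamma)^{1/2},\qquad|z|=1-\gamma/2.
\end{equation}

The function $F$ is analytic on $|z|>1-\gamma$, and $F(1)=1$. For $|z|>1$ we have $F(z)/(z-1)^2=\sum_tU_{xy}(t)z^{-t-2}$, where $U_{xy}$ refers to $Q$. By the residue theorem,
\[U_{xy}(t)=t+1+F'(1)+\frac1{2\pi\mathrm i}\oint_{|z|=1-\gamma/2}\frac{z^{t+1}F(z)}{(z-1)^2}\,dz.\]
On this circle $\oint|z-1|^{-3/2}|dz|\leq C\gamma^{-1/2}$. By \eqref{eq:F}, the last term has modulus at most $e^{C\ell-\gamma t/2}/\gamma$. This is at most $1/\gamma$ for all $t\geq t_0$, where $t_0\leq C\ell/\gamma$ is an integer. Since $U_{xy}(t_0)\geq0$, the unknown constant $F'(1)$ can be eliminated:
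\[U_{xy}(t)\geq U_{xy}(t)-U_{xy}(t_0)\geq t-t_0-2/\gamma,\qquad t\geq t_0.\]
For $t<t_0$ the resulting bound is trivial. Hence $t_{rt}(Q)\leq t_0+1+\lceil2/\gamma\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:MH}]
The first two claims follow from Lemma \ref{lem:tMH} and \eqref{eq:lower}. The covariance of $f_i(X_i)$ and $f_j(X_j)$ is at most $\frac12\|Q^{|i-j|}\|_0(\Var_\mu f_i+\Var_\mu f_j)$, and $\sum_{s\in\Z}\|Q^{|s|}\|_0\leq4t_{rel}(Q)$. This gives the third claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lazy}]
Put $\epsilon=c_0\pi_{min}^4$, and take operator norms on $L^2(\pi)$. Let $|z|>1$. For $w$ in the numerical range of $P$, Lemma \ref{lem:range}(i) gives $|z-1|\leq|z-w|+n(1-|w|)\leq2n|z-w|$. So $R_0=(z-1)(z-P)^{-1}=(I+B)^{-1}$ has norm at most $2n$. As $\|A-I\|\leq2\epsilon$, a Neumann series in \eqref{eq:R} gives $\|R-R_0\|\leq Cn^2\epsilon$ and $\|R^2-R_0^2\|\leq Cn^3\epsilon$. On the circle $|z|=1+1/(t+1)$ we have
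\[(t+1)(Q^t-P^t)=\frac1{2\pi\mathrm i}\oint\frac{z^{t+1}(R^2-R_0^2)}{(z-1)^2}\,dz,\qquad\oint\frac{|dz|}{|z-1|^2}\leq C(t+1).\]
Hence $\|Q^t-P^t\|\leq Cn^3\epsilon$ for all $t$. If $c_0$ is small, then
\[\|Q^t(x,\cdot)-P^t(x,\cdot)\|_{TV}\leq Cn^3\epsilon/\sqrt{\pi_{min}}\leq1/32\]
for all $x,t$. Letting $t\to\infty$ gives $\|\mu-\pi\|_{TV}\leq1/32$. The functions $d(t)$ of the two chains differ by at most $1/16$, so each mixing time is at most three times the other. Now apply Theorem \ref{thm:main} with $\delta=\pi_{min}$.
\end{proof}

\subsection{An example}

\begin{example}[A skip-free chain]
On $\{1,\ldots,n\}$, let $P(n,\cdot)$ be uniform, and for $i<n$ let $P(i,i+1)=i/(i+1)$ and $P(i,j)=1/(i(i+1))$ for $j\leq i$. By \citet[Example 2.4]{J13}, the kernel $(I+P)/2$ has uniform stationary distribution, eigenvalue gap $1/2$ and mixing time of order $n$. By Corollary \ref{cor:lazy}, random holding of size $c_0n^{-4}$ moves its gap into the interval $[c/n,\,C\log n\log\log(8n)/n]$ with probability at least $1-1/n$.
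\end{example}

\section{Sharpness of the bounds}\label{sec:sharp}

\subsection{Main result}

\begin{theorem}\label{thm:sharp}
There is a sequence of irreducible kernels $P$, on $n\to\infty$ states and with $\pi_{min}\geq n^{-2}$, such that the following holds. Let the $\xi_x$ be i.i.d.\ with any law on $[0,1/2]$. With probability tending to one, uniformly in this law,
\[t_{mix}(P_\xi)\geq\frac{c\log n\,\log\log n}{\gamma_*(P_\xi)},\qquad t_{rel}(P_\xi)\geq\frac{c\log n}{\gamma_*(P_\xi)}.\]
\end{theorem}

These bounds match Theorem \ref{thm:main} whenever $1/\epsilon$ and $1/\delta$ are at most polynomial in $n$.

\begin{rk}
An eigenbasis with polynomial condition number would give $t_{mix}=O(\log n/\gamma_*)$ for these chains. So random holding does not in general make the eigenvectors polynomially well conditioned, in contrast with the dense noise of \citet{BGKS23}.
\end{rk}

The chain is a de Bruijn walk with random delays. The plain de Bruijn walk is a known example with large eigenvalue gap and small conductance, see \citet[Section 3.1]{MS19}. We design the delays so that every nonzero frequency is destroyed along every long path, which keeps the gap large, while some frequency survives for a long time along a typical path.

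\subsection{Subgroups that separate paths from cycles}

\begin{lemma}\label{lem:elliptic}
For each $k\geq2$ there are subgroups $V_{xy}$ of $\Z^{5^k}$, indexed by distinct $x,y\in\{1,\ldots,k\}$, with the following properties.
\begin{enumerate}[label={\upshape(\roman*)}]
\item $V_{x_1x_2}\cap\cdots\cap V_{x_{j-1}x_j}\cap V_{x_jx_1}=\{0\}$ for all distinct $x_1,\ldots,x_j$ with $j\geq2$.
\item For each permutation $\sigma$, the group $\bigcap_{i<k}V_{\sigma(i)\sigma(i+1)}$ contains a vector $\chi_\sigma\neq0$ with $\|\chi_\sigma\|_1\leq e^{Ck^3}$.
\end{enumerate}
\end{lemma}

Such subgroups are easy to find in dimension $k!$, with one coordinate for each ordering. The exponential dimension is what gives the full factor $\log\log n$. The tensor spaces in the proof come from the algebras that \citet{ATV90} attach to a translation of an elliptic curve.

\begin{proof}
Let $E$ be the complex elliptic curve $v^2=u^3-2$, with origin $O$. The point $g=(3,5)$ has infinite order, and the coordinates of $ig$ are rationals whose numerators and denominators are at most $e^{Ci^2}$ in absolute value \citep[VIII.7 and VIII.9]{Sil09}. The line bundle $\mathcal L=\mathcal O(5O)$ has the basis of sections $1,u,v,u^2,uv$. This identifies $\CC^5$ with the dual of $H^0(\mathcal L)$, and assigns to each $e\in E$ a line $\iota(e)\subset\CC^5$. These lines span $\CC^5$. For $q\in E$, let
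\[W_q=\mathrm{span}\{\iota(e)\otimes\iota(e+q):e\in E\}\subset\CC^5\otimes\CC^5.\]
In a tensor power of $\CC^5$, let $W_q^{xy}$ be $W_q$ placed in the factors $x,y$, in this order, and tensored with all other factors. We claim that
\begin{equation}\label{eq:W}
W_q\cap W_{q'}=\{0\}\ \text{ for }q\neq q',\qquad W^{12}_q\cap W^{23}_{q'}\subset W^{13}_{q+q'}\ \text{ for all }q,q'.
\end{equation}

For the first claim, work on $E^2$ with $\mathcal N=\mathcal L^{\boxtimes2}$ and the disjoint divisors $\Gamma=\{e_2-e_1=q\}$ and $\Gamma'=\{e_2-e_1=q'\}$. For the second, work on $E^3$ with $\mathcal N=\mathcal L^{\boxtimes3}$ and the transversal divisors $\Gamma=\{e_2-e_1=q\}$ and $\Gamma'=\{e_3-e_2=q'\}$. In both cases, the annihilators of the two subspaces being intersected consist of the sections of $\mathcal N$ that vanish on $\Gamma$ and on $\Gamma'$, respectively.

Up to a positive factor, the Hermitian form of $\mathcal N(-\Gamma-\Gamma')$ is
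\[5\sum_{i\leq2}|z_i|^2-2|z_1-z_2|^2\qquad\text{or}\qquad5\sum_{i\leq3}|z_i|^2-|z_1-z_2|^2-|z_2-z_3|^2.\]
Both forms are positive definite. A line bundle on a complex torus with positive definite form has $H^1=0$ \citep[Sections 3 and 16]{Mum70}. The exact sequence
\[0\to\mathcal N(-\Gamma-\Gamma')\to\mathcal N(-\Gamma)\oplus\mathcal N(-\Gamma')\to\mathcal N\otimes\mathcal I_{\Gamma\cap\Gamma'}\to0\]
then shows that every section vanishing on $\Gamma\cap\Gamma'$ is the sum of one vanishing on $\Gamma$ and one vanishing on $\Gamma'$. By duality, the first intersection in \eqref{eq:W} is zero, and the second lies in the span of the lines $\iota(e)\otimes\iota(e+q)\otimes\iota(e+q+q')$. This proves \eqref{eq:W}.

Let $V_{xy}$ be the set of integer points of $W_g^{xy}\subset(\CC^5)^{\otimes k}$. By \eqref{eq:W} and induction, the intersection in (i) lies in $W^{x_1x_j}_{(j-1)g}\cap W^{x_1x_j}_{-g}$. This is zero because $jg\neq O$. For (ii), let $\chi_\sigma$ be the tensor product that has, in factor $\sigma(i)$, a nonzero integer vector of $\iota(ig)$ with $\ell^1$-norm at most $e^{Ci^2}$.
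\end{proof}

From now on $m\to\infty$ through multiples of $4$, and we set
\[k=\lfloor\tfrac1{10}\log m\rfloor,\quad J=\lceil e^{3k}\rceil,\quad D=J5^k,\quad b=\lceil e^{k^4}\rceil,\quad L=2^m,\quad N=L^{20}.\]
For large $m$ we have $D\leq\sqrt m$ and $(2b)^D\leq L$. Let $S$ be the de Bruijn kernel on words $w\in\{0,1\}^m$, which deletes the first bit and appends a fair bit. All rows of $S^m$ are uniform.

\begin{lemma}\label{lem:words}
There are subgroups $V(w)\subset\Z^D$, a word $w_0$, and a set $\Sigma\subset\Z^D\setminus\{0\}$ of at most $Jk!$ vectors of $\ell^1$-norm at most $e^{Ck^3}$, such that:
\begin{enumerate}[label={\upshape(\roman*)}]
\item along any $km$ consecutive words of an $S$-path, the groups $V(w)$ intersect in $\{0\}$;
\item for the $S$-chain $(w_t)$ started at $w_0$, with probability $1-o(1)$ some $\chi\in\Sigma$ lies in $V(w_t)$ for all $t<(k-1)m/4$.
\end{enumerate}
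\end{lemma}

\begin{proof}
Put $r=m/2$ and $s=m/4$. A word contains blocks of $r$ consecutive bits at positions $0,\ldots,r$. A \emph{labelling} assigns to each string in $\{0,1\}^r$ either a blank or a label in $\{1,\ldots,k\}$. Given a labelling, attach a subgroup of $\Z^{5^k}$ to each word as follows. If the blocks $1,\ldots,r$ are all blank, take $\{0\}$. Otherwise let $y$ be the first label among them. Take the whole group if block $0$ is blank, and take $V_{xy}$ if block $0$ has label $x$, where $V_{xx}:=\{0\}$. We let $V(w)$ be the direct sum of these groups over $J$ labellings, and $\Sigma$ the set of copies of the vectors $\chi_\sigma$ in the $J$ summands.

For (i), fix one labelling. If no word of the path has blocks $1,\ldots,r$ all blank, then the first label occurs by position $r$ and successive labels are at most $r$ apart. The path then meets the groups $V_{xy}$ along a walk through $k+1$ labels. This walk contains a loop or a simple cycle, so the intersection is zero.

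For (ii), take $w_0$ uniform. Choose all values of all labellings independently, blank with probability $1-1/s$ and otherwise uniform. Two blocks at different positions of a fair bit sequence agree with probability $2^{-r}$, so the blocks at positions $0,\ldots,ks-1$ are distinct with probability $1-o(1)$. Condition on such a bit sequence, and cut these positions into $k$ intervals of length $s$. Call a labelling successful if each interval has exactly one label and these labels form a permutation $\sigma$. In that case the corresponding copy of $\chi_\sigma$ lies in $V(w_t)$ for all $t<(k-1)s$. The labellings succeed independently, each with probability $(1-1/s)^{k(s-1)}k!/k^k\geq e^{-2k}$. So all of them fail with probability at most $\exp(-e^k)$. By averaging, we can fix the labellings and $w_0$.
\end{proof}

\subsection{Construction of the chain}

Write $\ex(x)=\exp(2\pi\mathrm ix)$. For $\chi\in\Z^D$, put
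\[\omega(\chi)=\sum_{i=1}^D\chi_i(2b)^{i-1},\qquad\Delta(\chi)=\prod_{i=1}^D(1-|\chi_i|/b)_+.\]
On the support of $\Delta$, which has at most $L$ points, $\omega$ is injective and $|\omega|\leq L$. Define
\[\nu_w(j)=\frac1N\sum_{\chi\in V(w)}\Delta(\chi)\,\ex(j\omega(\chi)/N),\qquad j=1,\ldots,N.\]
The function $\Delta1_{V(w)}$ is positive definite on $\Z^D$, so $\nu_w$ is a probability distribution. It satisfies
\begin{equation}\label{eq:nu}
\nu_w(N)\geq1/N,\qquad\nu_w(j)\leq L/N,\qquad|\nu_w(j+1)-\nu_w(j)|\leq CL^2/N^2.
\end{equation}
Its Fourier coefficient $\widehat\nu_w(l)=\sum_j\nu_w(j)\ex(-jl/N)$ equals $\Delta(\chi)$ if $l\equiv\omega(\chi)\pmod N$ for some $\chi\in V(w)$ in the support of $\Delta$, and is zero otherwise.

The states of $P$ are triples $(w,i,j)$ consisting of a word $w$, a stage $i\in\{0,\ldots,m\}$ and a counter $j\in\{1,\ldots,N\}$. If $j>1$, the counter decreases by one. From $(w,0,1)$, the chain returns to $(w,0,N)$ with probability $1-1/L$ and otherwise enters stage $1$. From $(w,i,1)$ with $1\leq i<m$, it enters stage $i+1$. On entering a stage $i\geq1$, it draws the counter from $\nu_w$. From $(w,m,1)$, it moves to $(w',0,N)$ with $w'\sim S(w,\cdot)$.

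This chain is irreducible. It has $n=(m+1)LN$ states, so $\log n$ is of order $m$ and $\log\log n$ is of order $k$. Counting visits per word shows that $\pi(w,i,j)$ is proportional to $L$ for $i=0$, and to $\nu_w([j,N])\in[1/N,1]$ for $i\geq1$. Hence $\pi_{min}\geq n^{-2}$, the stages $i\geq1$ have total mass at most $m/L$, and $(w,j)$ is uniform given $i=0$.

\subsection{Proof of Theorem \ref{thm:sharp}}

Let $Q=P_\xi$ and $\bar a=\E a_x$, and let
\[\mathcal A=\{z\in\CC:1-1/(16LN)\leq|z|\leq1\}.\]
Within a given stage $(w,i)$, index $\xi$ and $a$ by the counter. For $z\in\mathcal A$, put
\[u_j=\prod_{q\leq j}\frac{1-\xi_q}{z-\xi_q}=\prod_{q\leq j}\frac1{1+a_q(z-1)},\qquad v_j=\frac1{z-\xi_j},\qquad\bar v=\E v_j.\]
Then $|u_j|\leq(1-1/(8L))^{-1}$ and $|v_j|\leq3$. Also $|\bar v|\geq1/2$, because $\Re(zv_j)\geq1/2$. With probability $1-o(1)$, every stage satisfies
\begin{equation}\label{eq:good}
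\max_j\Big|\sum_{q\leq j}(a_q-\bar a)\Big|\leq N^{3/5},\qquad\sup_{z\in\mathcal A}\Big|\sum_j\nu_w(j)u_{j-1}(v_j-\bar v)\Big|\leq\frac1L.
\end{equation}
The first bound follows from Hoeffding's inequality. For fixed $z$, the second sum is a martingale with $N$ increments of size $O(L/N)$. By Azuma's inequality, its modulus exceeds $1/(2L)$ with probability at most $4\exp(-cL^{16})$. Its derivative in $z$ is $O(N)$, so a union bound over the stages and an $N^{-2}$-net of $\mathcal A$ suffices. We fix $\xi$ satisfying \eqref{eq:good}.

\begin{lemma}\label{lem:gap}
For large $m$, we have $\gamma_*(Q)\geq1/(16LN)$.
\end{lemma}

\begin{proof}
Suppose that $Qf=zf$ with $f\neq0$ and $z\in\mathcal A\setminus\{1\}$. In each stage, $f(w,i,j)=u_j\,Pf(w,i,1)$. Put $F(w)=f(w,0,N)$. Define $y_w=L(1/u_N-1)$ using stage $(w,0)$, and $\phi_{w,i}=\sum_j\nu_w(j)u_j$ using stage $(w,i)$. The eigenvalue equation gives
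\begin{equation}\label{eq:reduced}
F(w)=\Phi(w)\,SF(w),\qquad\Phi(w)=\frac1{1+y_w}\prod_{i=1}^m\phi_{w,i}.
\end{equation}
The bound on $u_j$ gives $|1+y_w|\geq7/8$ and $|\prod_i\phi_{w,i}|\leq1+o(1)$, so $|\Phi|\leq2$. Since $F$ determines $f$, we may assume that $\|F\|_\infty=1$. Then $|\Phi(w_*)|\geq1$ for some word $w_*$.

\emph{High frequencies.} Summation by parts and \eqref{eq:nu} show that $\eta=\sum_j\nu_w(j)(u_{j-1}-u_j)$ is $O(L^2/N)$. Since $u_{j-1}-u_j=(z-1)v_ju_{j-1}$, the second bound in \eqref{eq:good} gives
\[\eta/(z-1)=\bar v(\phi_{w,i}+\eta)+O(1/L).\]
If $|z-1|\geq N^{-3/4}$, then every $\phi_{w,i}$ is $O(1/L)$, which contradicts $|\Phi(w_*)|\geq1$.

Hence $|z-1|<N^{-3/4}$. Put $\lambda=e^{\bar a(z-1)}$ and $y=L(\lambda^N-1)$. By the first bound in \eqref{eq:good}, $u_j=\lambda^{-j}(1+O(L^{-3}))$ in every stage. As $|1+y_{w_*}|\leq1+o(1)$, we get $|y|\leq3$, and $y_w=y+O(L^{-2})$ for all $w$. Thus $\lambda=\ex(l/N)(1+y/L)^{1/N}$ for an integer $l$, and
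\[\phi_{w,i}=\widehat\nu_w(l)+O(1/L).\]

\emph{The case $l\not\equiv0\pmod N$.} At most one $\chi$ in the support of $\Delta$ has $\omega(\chi)\equiv l$, and it is nonzero. By Lemma \ref{lem:words}(i), every $S$-path of $km$ words contains a word with $\widehat\nu_w(l)=0$. For this word, $|\Phi(w)|\leq2(C/L)^m$. Iterating \eqref{eq:reduced} gives $1\leq2^{km}(C/L)^m$, which is false for large $m$.

\emph{The case $l\equiv0\pmod N$.} Now $(1+y)F=SF+O(m/L)$ and $|1+y|\geq3/4$. Iterate $m$ times and recall that $S^mF$ is constant. It follows that $F$ is within $O(m^2(2/3)^m)$ of a constant. Then $yF=SF-F+O(m/L)$ gives $y=O(m^2(2/3)^m)$, and so $|z-1|=o(1/(mLN))$. On the other hand, let $\tau$ be the time of the $m$-th shift of the word. The law of $X_\tau$ does not depend on the starting state, and $\E_x\tau\leq CmLN$. By \eqref{eq:dynkin}, $|z-1|\geq c/(mLN)$, a contradiction.
\end{proof}

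By Lemma \ref{lem:gap}, it remains to prove $t_{mix}(Q)\geq ckmLN$ and $t_{rel}(Q)\geq cmLN$.

\smallskip
\emph{Mixing time.} Start at $(w_0,0,N)$, and let $t=\lfloor(k-1)mLN/8\rfloor$. Stage $0$ of each word takes at least $N$ times a geometric variable of mean $L$, and these variables are independent. So with probability $1-o(1)$, fewer than $(k-1)m/4$ shifts occur by time $t$. Let $t'$ be the number of $P$-moves made by time $t$, and let $j_t$ be the counter at time $t$. Modulo $N$, the number $j_t+t'$ is the sum of the counters drawn so far from the laws $\nu_w$.

Condition on a sequence of words for which Lemma \ref{lem:words}(ii) provides a vector $\chi$. Each of the at most $km^2$ counters $j$ drawn during the first $(k-1)m/4$ words satisfies
\[\E|\ex(j\omega(\chi)/N)-1|^2=2(1-\Delta(\chi))\leq2\|\chi\|_1/b\leq2e^{Ck^3-k^4}.\]
Since $m\leq e^{10(k+1)}$, the sum of $|\ex(j\omega(\chi)/N)-1|$ over these counters has expectation $o(e^{-k^2})$. Hence, with probability $1-o(1)$,
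\begin{equation}\label{eq:phase}
|\ex((j_t+t')\omega(\chi)/N)-1|\leq e^{-k^2}/2\quad\text{for some }\chi\in\Sigma.
\end{equation}

Next we replace $t'$ by a deterministic number. The holding times have means $a_x$ and variances at most $2$, and $t\leq L^{22}$. By Kolmogorov's inequality, with probability $1-o(1)$ their centred partial sums over the first $t+1$ moves are at most $N^{3/5}=L^{12}$ in modulus. When fewer than $(k-1)m/4$ shifts occur, the path up to time $t$ consists of at most $L^2$ countdowns. On each of them the sum of $a_x-\bar a$ is $O(N^{3/5})$, by \eqref{eq:good}. Therefore $t'=t/\bar a+O(L^{14})$. Since $|\omega(\chi)|/N\leq L^{-19}$, \eqref{eq:phase} shows that with probability $1-o(1)$ the state $X_t$ lies in
\[\mathcal B=\big\{(w,i,j):|\ex((j+t/\bar a)\omega(\chi)/N)-1|\leq e^{-k^2}\text{ for some }\chi\in\Sigma\big\}.\]
For $\chi\in\Sigma$ we have $0<|\omega(\chi)|\leq L$. If $j$ is uniform, then $\ex(j\omega(\chi)/N)$ is uniform on a group of at least $N/L$ roots of unity. Hence
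\[\mu(\mathcal B)\leq2\pi(\mathcal B)\leq2m/L+CJk!\,(e^{-k^2}+L/N)=o(1).\]
It follows that $t_{mix}(Q)>t\geq ckmLN$.

\smallskip
\emph{Relaxation time.} Let $f$ be the number of ones minus the number of zeros in the word. Under $\mu$ the law of the word is within a factor $3$ of uniform, so $\Var_\mu f\geq m/3$. Fix a small $\alpha>0$ and put $t=\lfloor\alpha mLN\rfloor$. Except with probability exponentially small in $m$, the stationary chain makes at most $2\alpha m+1$ shifts by time $t$. Doob's inequality, applied to the deleted bits and to the appended bits, gives
\[\|Q^tf-f\|_\mu^2\leq\E_\mu\big(f(X_t)-f(X_0)\big)^2\leq C\alpha m+o(m).\]
For a small absolute constant $\alpha$, this is at most $\Var_\mu(f)/16$. Then $\|Q^t\|_0\geq3/4$, so $t_{rel}(Q)>t$. The proof of Theorem \ref{thm:sharp} is complete.\qed

\end{document}
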